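# How Far the Dimension Can Be Reduced in Multiplicative Programming with Positive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, within a relative error, of a fixed form with nonnegative coefficients in affine functions that take values in $[1,R]$ on a polytope. For any constant approximation ratio, the least number of convex subproblems in the outcome space is of order $(\log R)^\nu$, where $\nu$ is a combinatorial invariant of the form. For quadratic forms we also find the joint dependence on $R$ and the relative error $\varepsilon$, up to powers of $\log(1/\varepsilon)$. For a sum of $m$ products the order is exactly $(\log R/\sqrt\varepsilon)^m$. Conditional lower bounds hold for arbitrary algorithms. Unless $\mathrm{FPT}=\mathrm{W[P]}$, no constant ratio is attainable for this sum in time $c(m)L^{O(1)}$, where $L$ is the input length. Under the strong exponential time hypothesis, none is attainable in time $O(L^{m-\delta})$ for fixed $m\ge2$ and $\delta>0$.

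## 1. Introduction

This paper deals with the cost of approximately solving the generalized multiplicative program

$$\min\Big\{f_0(x)+\sum_{i=1}^m f_i(x)g_i(x)\ \Big|\ x\in D\Big\},\tag{MP}$$

where $D$ is a polytope and the functions $f_i,g_i$ are affine. The problem is NP-hard already for $m=1$ [12]. Phuong and Tuy [16] observed that, once the factors are made positive, (MP) is a monotonic problem in $2m+1$ outcomes. They showed that it suffices to branch on $m$ of these, leaving the rest to linear programming.

Can the dimension $m$ be lowered further, at least if a rough answer is accepted? And what is the right dimension for a given objective? To treat both questions we consider

$$\mathrm{opt}=\min\{f_0(x)+P(h_1(x),\dots,h_k(x))\mid x\in D\},\tag{P}$$

where $P$ is a form (a homogeneous polynomial) with nonnegative coefficients, and the affine functions satisfy $f_0\ge0$ and $1\le h_i\le R$ on $D$.

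For fixed $P$, fully polynomial approximation schemes are known. See Kern and Woeginger [8] for a single product, Depetrini and Locatelli [5] for other multiplicative problems, and Mittal and Schulz [13] for a general class of monotone objectives. The general schemes rest on a geometric grid in the outcome space [15]. If one coordinate is left to the linear program, this grid has about $(\log R/\varepsilon)^{k-1}$ points. For (MP), the bounding program of [16] applied to a geometric grid gives $(\log R/\varepsilon)^m$. Thus the dimension of the search appears as the exponent of $\log R$.

The lower bounds known to us do not explain this exponent. The closest is due to Knauer, König and Werner [9], who proved that Euclidean norm maximization over a polytope is W[1]-hard in the dimension. That problem becomes fixed-parameter tractable at any fixed accuracy. Likewise, if the error is measured against the spread of the objective values, the method of Vavasis [17] (see also [4]) needs a number of subproblems that does not depend on $R$.

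Our aim is to determine the best exponent for every $P$. It is an integer $\nu(P)$ that depends only on which monomials occur. It equals $m$ for (MP), and it can equal 1 for quadratic forms of arbitrarily large rank. We prove the following.

(a) For fixed $P$ and a ratio $\rho\ge2$, the least number of convex subproblems in the outcome space is of order $(1+\log R/\log\rho)^{\nu}$.

(b) For fixed quadratic $P$ and ratio $1+\varepsilon$, this number is given by an explicit formula, up to powers of $\log(1/\varepsilon)$. For (MP) its order is $(\log R/\sqrt\varepsilon)^m$.

(c) If $\mathrm{FPT}\ne\mathrm{W[P]}$, a decidable family of rational forms admits an approximation scheme with running time $c(P,\varepsilon)L^{O(1)}$ exactly when $\nu$ is bounded on it. If $\nu$ is unbounded, even the ratio $2^{L^{1-\delta}}$ is out of reach.

(d) Under the strong exponential time hypothesis, for fixed rational $P$ with $\nu\ge2$ and a constant ratio, the best exponent of $L$ lies between $\nu$ and $\nu$ plus an absolute constant.

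The exponent is introduced in Sec. 2. An algorithm attaining it is given in Sec. 3 and the matching lower bound in Sec. 4. Sec. 5 proves (b), and Sec. 6 proves (c) and (d). Examples are collected in Sec. 7.

## 2. The Range Exponent of a Form

Throughout,

$$P(y)=\sum_{\alpha\in E}a_\alpha y^\alpha,\qquad a_\alpha>0,$$

is a form of degree $r$ in which each of $y_1,\dots,y_k$ occurs, and $a=\min a_\alpha$. We assume that $D\neq\emptyset$, that $R\ge4$, and that

$$f_0(x)\ge0,\qquad 1\le h_i(x)\le R\qquad\forall x\in D,\ i=1,\dots,k.\tag{1}$$

A *$\rho$-approximation* is a number in $[\mathrm{opt},\rho\cdot\mathrm{opt}]$. Our lower bounds apply to computing such a number. Our algorithms also produce a feasible point whose value lies in this interval.

Logarithms are to base 2, and $\mathbf 1=(1,\dots,1)$. For $\lambda>0$ and $u,y\in\mathbb R^k$, the vector with components $\lambda^{u_i}y_i$ is written $\lambda^uy$. The letter $C$ denotes positive constants that depend only on $P$ and may change from line to line. They are computable when $P$ is rational.

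Call $t\in\mathbb R^k$ a *profile* if $\langle\alpha,t\rangle\le0$ for all $\alpha\in E$ and every variable occurs in some monomial of

$$H(t)=\{\alpha\in E\mid\langle\alpha,t\rangle=0\}.$$

Let $\mathcal H$ be the family of the sets $H(t)$, where $t$ is a profile. It contains $E=H(0)$ and can be listed by linear programming. For $H\subset E$ put

$$V_H=\{t\mid\langle\alpha,t\rangle=0\ \ \forall\alpha\in H\},\qquad d(H)=\dim V_H .$$

The *range exponent* of $P$ is

$$\nu=\nu(P)=\max_{H\in\mathcal H}d(H).$$

**Proposition 1.** *Let $T\ge0$. If $t^0\ge-T\mathbf 1$ and $\langle\alpha,t^0\rangle\le0$ for all $\alpha\in E$, then there is a profile $t\ge t^0$ with $\|t\|_\infty\le rT$.*

*Proof.* Raise the coordinates one after another as far as the inequalities permit. Each coordinate is stopped by an inequality that contains it, and this inequality stays tight afterwards. If $\alpha_i\ge1$, then $\alpha_it_i\le-\sum_{j\ne i}\alpha_jt_j\le rT$. ■

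When $P(y)=\langle y,Ay\rangle$ with $A$ symmetric, $E$ is the edge set of a graph on $\{1,\dots,k\}$, possibly with loops. Let $A_H$ be the matrix of $\sum_{\alpha\in H}a_\alpha y^\alpha$, and let $\iota(H)$ be the number of its negative eigenvalues.

Disjoint edges $p_1q_1,\dots,p_sq_s$ form an *ordered matching* if $p_ip_j\notin E$ for all $i,j$, and $p_iq_j\in E$ only when $i\le j$. Constantinescu and Varbaro [3] used this notion to count basic covers of a graph. The first assertion below is essentially their dimension formula.

**Proposition 2.** *For quadratic $P$, the number $\nu$ is the largest size of an ordered matching. Moreover $d(H)\le\iota(H)\le\iota(E)$ for all $H\in\mathcal H$.*

*Proof.* Take an ordered matching of size $s\ge 1$ and numbers $0<x_1<\dots<x_s$. Set $t^0_{p_i}=x_i$, $t^0_{q_i}=-x_i$, and all other coordinates equal to $-x_s$. Proposition 1 gives a profile $t\ge t^0$, and $t_{p_i}=x_i$ because the edge $p_iq_i$ is already tight. So the profiles project onto a subset of $\mathbb R^s$ with nonempty interior. They lie in the finitely many spaces $V_H$, $H\in\mathcal H$, whence $\nu\ge s$.

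Conversely, let $H\in\mathcal H$. A vector of $V_H$ takes two opposite values on the sides of each bipartite component of $H$ and vanishes elsewhere. Hence $H$ has $d=d(H)$ bipartite components. The profiles with $H(t)=H$ form a nonempty open subset of $V_H$, so we may choose one whose values $\pm x_i$ satisfy $0<x_1<\dots<x_d$. In component $i$ pick an edge $p_iq_i$ with $t_{p_i}=x_i$. The profile inequalities show that these edges form an ordered matching.

Each bipartite component gives a nonzero diagonal block of $A_H$ with trace zero, so $d(H)\le\iota(H)$. Finally, the matrices $(2^{\theta(t_i+t_j)}A_{ij})$ are congruent to $A$ and tend to $A_H$ as $\theta\to\infty$. Therefore $\iota(H)\le\iota(E)$. ■

## 3. Approximation Procedure

The *outcome set* of (P) is $Y=\{(f_0(x),h(x))\mid x\in D\}$. A *subproblem* is the minimization over $Y$ of a closed convex function $\varphi$ with values in $\mathbb R\cup\{+\infty\}$, so that convex constraints are allowed. Its answer is some minimizer, or the report that $\varphi=+\infty$ on $Y$.

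Let $N_P(R,\rho)$ be the least worst-case number of subproblems needed for a $\rho$-approximation by an algorithm that knows $P,R,\rho$ and has no other access to $Y$. The subproblems may be chosen adaptively. Since $f_0$ is unknown, $N_P\ge1$. Algorithm 1 of [16], with its rectangle reduction, works in this model.

We shall use a counting fact. Some $d(H)$ coordinates determine the others linearly on $V_H$. Hence for $\theta\ge1$,

$$\#\{u\in\mathbb Z^k\mid\|u\|_\infty\le T,\ \mathrm{dist}_\infty(u,V_H)\le\theta\}\le C(1+T)^{d(H)}\theta^k,\tag{2}$$

and a superset of this size can be listed directly.

**Algorithm 1.** (for given $\lambda\ge2$ and an integer $J\ge1$)

*Step 0.* Let $\mathcal T$ be the set of vectors $\lceil t\rceil$, where $t$ is a profile with $\|t\|_\infty\le r\log R/\log\lambda$.

*Step 1.* For each $u\in\mathcal T$ and $\sigma\in\{1/J,2/J,\dots,1\}^k$, put $p=\lambda^u\sigma$ and solve

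$$\min\{f_0(x)+P(p)z^r\mid h(x)\le zp,\ 1\le z\le R,\ x\in D\}.\tag{3}$$

*Step 2.* Return the least value found and the corresponding $x$.

After elimination of $z$, (3) is a subproblem. For any $p>0$ and any feasible $(x,z)$, its objective is at least $f_0(x)+P(h(x))$, because $P$ is increasing and homogeneous. Thus $\mathcal T$ may be replaced by a superset.

**Proposition 3.** *Let $y\in[1,R]^k$ and $\mu=\max_{\alpha\in E}(y^\alpha)^{1/r}$. Then $\lambda^{-u}y\le\mu\mathbf 1$ for some $u\in\mathcal T$. Algorithm 1 solves at most $CJ^k(1+\log R/\log\lambda)^\nu$ subproblems and attains the ratio $1+C\lambda^r/J$.*

*Proof.* We have $1\le\mu\le R$ and $a\mu^r\le P(y)$. Apply Proposition 1 to $t^0=\log_\lambda(y/\mu)$ and put $u=\lceil t\rceil$. This proves the first claim. The count follows from (2) with $\theta=1$.

Now let $y=h(x^*)$ with $x^*$ optimal, and round $\lambda^{-u}y/\mu$ up to a grid point $\sigma$. Then $(x^*,\mu)$ is feasible in (3). On $[0,1]^k$ the rounding changes a monomial of degree $r$ by at most $r/J$. Since $\langle\alpha,u\rangle\le r$ for $\alpha\in E$,

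$$\mu^rP(p)\le P(y)+\mu^r\lambda^rP(\mathbf 1)\,r/J\le(1+C\lambda^r/J)P(y).$$

As $f_0\ge0$, the ratio follows. ■

For rational data, $L$ denotes the binary length of $D,f_0,h$, and $n$ the total number of variables and constraints.

**Theorem 1.** *Let $\rho\ge2$ and $0<\varepsilon\le1/2$. Then*

$$N_P(R,\rho)\le C(1+\log R/\log\rho)^\nu,\qquad N_P(R,1+\varepsilon)\le C\varepsilon^{-k}(\log R)^\nu .$$

*For rational data, a $(1+\varepsilon)$-approximation can be found in time $c(P,\varepsilon)L^{\nu+c_0}$, where $c$ is computable and $c_0$ is an absolute constant.*

*Proof.* For the first bound take $\lambda=\max\{2,\rho^{1/r}\}$ and $J$ a large constant. For the second take $\lambda=2$ and $J=\lceil C/\varepsilon\rceil$.

For rational data one may take $\log R=O(L)$. Replace $z^r$ in (3) by its linear interpolant at the powers of $1+\varepsilon/r$. The interpolant is convex and lies between $z^r$ and $e^\varepsilon z^r$. Then (3) becomes a linear program of length $c(P,\varepsilon)L^{O(1)}$, and it remains to rescale $\varepsilon$. ■

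*Remark 1.* Program (3) stays convex when $D$, $f_0$ and the $h_i$ are convex. The two counts therefore extend, under (1), to the convex multiplicative programs mentioned in [16].

## 4. Lower Bound on the Number of Subproblems

The next argument combines a resisting oracle [14] with a midpoint test similar to that of [11].

**Proposition 4.** *Let $y^1,\dots,y^M\in[1,R]^k$ with $M\ge2$, and let $Y_0$ be the convex hull of the points $(y^i+y^j)/2$, $i\ne j$. If $\min_{Y_0}P>\rho\max_iP(y^i)$, then $N_P(R,\rho)\ge M$.*

*Proof.* Take $f_0=0$ and $Y_i=\mathrm{conv}(Y_0\cup\{y^i\})$. For a subproblem $\varphi$, the convex set $\Omega=\{y\mid\varphi(y)<\min_{Y_0}\varphi\}$ misses $Y_0$. We claim that it meets at most one $Y_i$.

Otherwise $\Omega$ contains points $z=sy^i+(1-s)w$ and $z'=s'y^j+(1-s')w'$ with $i\ne j$, $w,w'\in Y_0$ and $s,s'\in(0,1]$. The point $(s'z+sz')/(s+s')$ of $\Omega$ is then a convex combination of $(y^i+y^j)/2$, $w$ and $w'$. So it lies in $Y_0$, a contradiction.

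Thus an answer that is correct for $Y_0$ is correct for all the $Y_i$ but at most one. After fewer than $M$ subproblems on $Y_0$, some $Y_i$ agrees with all the answers. No number is a $\rho$-approximation for both $Y_0$ and $Y_i$. ■

We fix some notation for the rest of the paper. Given $H\in\mathcal H$, choose an integer profile $t^*$ with $H(t^*)=H$, taking $t^*=0$ if $H=E$. Choose also an integer basis $e^1,\dots,e^{d(H)}$ of $V_H$. Put

$$s(\xi)=\sum_j\xi_je^j,\qquad\beta=\sum_{\alpha\in H}\alpha,\qquad q=r|H|,\qquad\pi(y)=y^\beta.$$

The monomial $\pi$ has degree $q$. It is invariant under $y\mapsto\lambda^sy$ for $s\in V_H$, and

$$\max_{\alpha\in H}y^\alpha\ge\pi(y)^{1/|H|}.\tag{4}$$

Since $\beta\ge\mathbf 1$ is orthogonal to $V_H$, for distinct integer vectors $\xi,\xi'$ we have

$$s_i(\xi')\ge s_i(\xi)+1\quad\text{for some }i.\tag{5}$$

**Theorem 2.** *For $\rho\ge2$ we have $N_P(R,\rho)\ge C^{-1}(1+\log R/\log\rho)^\nu$.*

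*Proof.* We may assume $\nu\ge1$. Take $H$ with $d(H)=\nu$, an integer $K\ge2$ and $\lambda\ge2$, and put

$$y^\xi=\lambda^{s(\xi)+\theta t^*}\mathbf 1,\qquad\xi\in\{0,\dots,K-1\}^\nu.$$

The monomials of $H$ equal 1 at $y^\xi$. For the others $\langle\alpha,t^*\rangle\le-1$, so they are at most 1 if $\theta=CK$ with $C$ large. Hence $P(y^\xi)\le P(\mathbf 1)$.

The midpoint of $y^\xi$ and $y^{\xi'}$ is at least half their componentwise maximum. By (5), $\pi\ge2^{-q}\lambda$ there. Since $\log\pi$ is concave, the same inequality holds on $Y_0$. Now (4) gives $P\ge a2^{-r}\lambda^{1/|H|}$ on $Y_0$. This exceeds $\rho P(\mathbf 1)$ when $\lambda=(C\rho)^{|H|}$.

A common scaling puts all the points in $[1,\lambda^{CK}]^k$ without changing ratios of values of $P$. If $\log R/\log\rho$ is large, Proposition 4 therefore applies with $M=K^\nu$ and $K\ge C^{-1}\log R/\log\rho$. Otherwise the claim follows from $N_P\ge1$. ■

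## 5. Range and Accuracy when $P$ is Quadratic

For quadratic $P$ define

$$G(R,\varepsilon)=\max_{H\in\mathcal H}\ (\log R)^{d(H)}\,\varepsilon^{-\iota(H)/2}.$$

The upper bound below uses monotonicity to locate the scales of the factors. It then subdivides the directions of concavity, as in [17].

**Theorem 3.** *For quadratic $P$ and $0<\varepsilon\le1/2$,*

$$\frac{G(R,\varepsilon)}{C\log^k(2/\varepsilon)}\le N_P(R,1+\varepsilon)\le C\,G(R,\varepsilon)\log^k(2/\varepsilon).$$

*If $\mathcal H=\{E\}$, both factors $\log^k(2/\varepsilon)$ can be omitted.*

*Proof.* (i) *Upper bound.* Run Algorithm 1 with $\lambda=2$ and $J=1$. At a cost of $C(\log R)^\nu\le CG$ subproblems this gives $\tau$ with $\mathrm{opt}\le\tau\le C\,\mathrm{opt}$.

We assign a member of $\mathcal H$ to each $u\in\mathcal T$. Fix a profile $t$ with $u=\lceil t\rceil$. There is a constant $\kappa\ge1$, depending only on $P$, such that

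$$\mathrm{dist}_\infty(t,V_H)\le\kappa\max_{\alpha\in H}|\langle\alpha,t\rangle|$$

for all nonempty $H\subset E$. Put $\theta_j=(2\kappa)^j\log(1/\varepsilon)$. For some $j\in\{0,\dots,|E|\}$, none of the numbers $-\langle\alpha,t\rangle$ lies in $(\theta_j,\theta_{j+1}]$. Let

$$H=\{\alpha\in E\mid-\langle\alpha,t\rangle\le\theta_j\}\supset H(t),$$

and take $t'\in V_H$ within distance $\kappa\theta_j$ of $t$. For $\alpha\notin H$ we have $\langle\alpha,t'\rangle<-\theta_{j+1}+2\kappa\theta_j=0$. So $t'$ is a profile and $H=H(t')\in\mathcal H$.

By (2), a given $H$ is assigned to at most $C(\log R)^{d(H)}\log^k(2/\varepsilon)$ vectors $u$. If $\mathcal H=\{E\}$, all profiles lie in $V_E$ and the last factor is not needed.

Now fix $u$ and its $H$, and substitute $v=\tau^{-1/2}2^{-u}y$. Then $P(y)=\tau\langle v,A^uv\rangle$, where $A^u=(2^{u_i+u_j}A_{ij})$. Define $A_H^u$ from $A_H$ in the same way. For a constant $C_1$,

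$$\|A^u_H\|\le C_1,\qquad\|A^u-A^u_H\|\le C_1\varepsilon.$$

As $A_H^u$ is congruent to $A_H$, there is a $\iota(H)\times k$ matrix $B$ with $\|B\|^2\le C_1$ such that $A_H^u+B^TB$ is positive semidefinite. For every $w\in\mathbb R^{\iota(H)}$, the function

$$\psi_{u,w}(y)=\tau\big(\langle v,A_H^uv\rangle+\|Bv-w\|^2+C_1\varepsilon\|v\|^2\big)$$

is convex and satisfies

$$0\le\psi_{u,w}(y)-P(y)\le\tau\big(\|Bv-w\|^2+2C_1\varepsilon\|v\|^2\big).\tag{6}$$

Minimize $f_0+\psi_{u,w}(h)$ over $D$ for all $u\in\mathcal T$ and all $w\in\sqrt\varepsilon\,\mathbb Z^{\iota(H)}$ with $\|w\|\le C$. The number of subproblems is as claimed.

At an optimal point $P(y)\le\tau$, so Proposition 3 provides $u$ with $\|v\|_\infty\le a^{-1/2}$. For this $u$ and the grid point $w$ nearest to $Bv$, the error (6) is at most $C\varepsilon\,\mathrm{opt}$. Rescaling $\varepsilon$ completes this part.

(ii) *Lower bound.* Fix $H\in\mathcal H$ and scale $P$ so that $\langle\mathbf 1,A_H\mathbf 1\rangle=1$. The $A_H$-orthogonal complement of $\mathbf 1$ contains a subspace of dimension $\iota(H)$ on which $|w|^2:=-\langle w,A_Hw\rangle$ is positive definite. In this subspace choose at least $C^{-1}\varepsilon^{-\iota(H)/2}$ points $w$ with

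$$|w|\le1,\qquad\|w\|_\infty\le1/2,\qquad|w-w'|^2\ge32\varepsilon\quad(w\ne w').$$

Put $g=\sqrt{1+|w|^2}$ and $v=g\mathbf 1+w$. Then $v\in[1/2,2]^k$ and $\langle v,A_Hv\rangle=1$. For two different points, $|g-g'|\le|w-w'|/\sqrt2$, whence

$$\langle v,A_Hv'\rangle=1+\tfrac12\big(|w-w'|^2-(g-g')^2\big)\ge1+8\varepsilon.\tag{7}$$

With a large constant $\lambda$, consider all points

$$y=\lambda^{s(\xi)+\theta t^*}v,\qquad\xi\in\{0,\dots,K-1\}^{d(H)}.$$

For $\theta=C(K+\log(1/\varepsilon))$ the monomials outside $H$ contribute at most $\varepsilon$. So $1\le P(y)\le1+\varepsilon$.

We claim that $\langle y,Ay'\rangle\ge1+8\varepsilon$ for any two of these points. If $\xi=\xi'$, this follows from (7) and $A\ge A_H$ entrywise. Otherwise (5) gives $i$ with $s_i(\xi)\ge s_i(\xi')+1$. For an edge $ij$ of $H$ we then have

$$y_iy'_j=\lambda^{s_i(\xi)-s_i(\xi')}v_iv'_j\ge\lambda/4,$$

and the claim holds because $\lambda$ is large.

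A point of $Y_0$ is a convex combination of our points with weights at most $1/2$. The squares of these weights sum to at most $1/2$. Therefore $P\ge1+4\varepsilon>(1+\varepsilon)^2$ on $Y_0$. Proposition 4 (or $N_P\ge1$, if there is only one point) now yields

$$N_P(R,1+\varepsilon)\ge C^{-1}K^{d(H)}\varepsilon^{-\iota(H)/2},$$

provided that a common scaling puts the points in $[1,R]^k$.

This is possible with $K\ge C^{-1}\log R$ whenever $\log R\ge C_2\log(2/\varepsilon)$, for a suitable constant $C_2$. For $H=E$ it is possible for every $R\ge4$, since then $t^*=0$. Finally, if $\log R<C_2\log(2/\varepsilon)$, Proposition 2 gives $G\le C\log^k(2/\varepsilon)\,\varepsilon^{-\iota(E)/2}$, and the case $H=E$ suffices. ■

For $P=\sum_{i=1}^my_iy_{m+i}$, no proper subset of $E$ contains all the variables. So $\mathcal H=\{E\}$ and $d(E)=\iota(E)=m$.

**Corollary 1.** *For (MP) with $f_0\ge0$ and all factors in $[1,R]$, and for $0<\varepsilon\le1/2$, the least number of subproblems giving the ratio $1+\varepsilon$ is $(\log R/\sqrt\varepsilon)^m$, up to a factor depending only on $m$.*

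In this special case the upper bound can also be obtained by discretizing the parametrization of Konno, Kuno and Yajima [10].

## 6. Lower Bounds for Arbitrary Algorithms

An algorithm that reads the inequalities defining $D$ is not covered by Secs. 4 and 5. To deal with it we show that a range $R$ can store nearly $\nu\log\log R$ free bits, and that leaving any of them fractional increases the objective enormously.

The construction uses disjunctive formulations [1], composed in stages to obtain exponentially many points as in [2]. Forcing integrality through a product with large coefficients goes back to Matsui [12].

Let $P$ be rational with $\nu\ge1$, and take $H\in\mathcal H$ with $d(H)=\nu$. Fix integers $b,\ell\ge1$ and a power of two $\Gamma\ge2$. Put $\Xi=\{0,\dots,2^b-1\}^\nu$ and $\gamma=\sum_j\|e^j\|_\infty$. Define

$$R_0=1,\qquad\Lambda_j=\Gamma\,(2|\Xi|R_{j-1}^2)^q,\qquad R_j=R_{j-1}\Lambda_j^{\gamma2^b}.$$

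These numbers are powers of two. The recurrence for $\log R_j$ is affine with multiplier $1+2q\gamma2^b$, which gives

$$\log R_\ell\le(3q\gamma2^b)^\ell\big(\log\Gamma+q(1+\nu b)\big).\tag{8}$$

Starting from $y^0=\mathbf 1$, introduce for $j=1,\dots,\ell$ scalars $z_{j\xi}$ and vectors $y^{j\xi},y^j\in\mathbb R^k$, where $\xi\in\Xi$, subject to the linear constraints

$$\begin{gathered}
z_{j\xi}\ge0,\qquad\sum_\xi z_{j\xi}=1,\qquad R_{j-1}^{-1}z_{j\xi}\mathbf 1\le y^{j\xi}\le R_{j-1}z_{j\xi}\mathbf 1,\\
y^{j-1}=\sum_\xi y^{j\xi},\qquad y^j=\sum_\xi\Lambda_j^{s(\xi)}y^{j\xi}.
\end{gathered}\tag{9}$$

They imply $y^j\in[R_j^{-1},R_j]^k$. Let $\eta_j=1-\max_\xi z_{j\xi}$.

**Proposition 5.**

(i) *For any $\xi^1,\dots,\xi^\ell\in\Xi$, system (9) has a solution with $z_{j\xi^j}=1$ for all $j$ and $(y^\ell)^\alpha=1$ for all $\alpha\in H$.*

(ii) *Every solution satisfies $\pi(y^\ell)\ge1+\Gamma\sum_j\eta_j$.*

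*Proof.* For (i), set $y^{j\xi^j}=y^{j-1}$ and the other $y^{j\xi}$ equal to zero. Since $s(\xi^j)\in V_H$, each stage preserves the monomials of $H$.

For (ii), fix $j$ and write $Q=R_{j-1}$. Let $\xi$ maximize $z_{j\xi}$ and put $w=y^{j\xi}$. Then $w\ge(|\Xi|Q)^{-1}\mathbf 1$. By the invariance of $\pi$,

$$\pi(y^j)=\pi(w+w'),\qquad w'=\sum_{\xi'\ne\xi}\Lambda_j^{s(\xi')-s(\xi)}y^{j\xi'}\ge0.$$

From (5) and (9) we get $\sum_iw'_i\ge\Lambda_j\eta_j/Q$. Every partial derivative of $\pi$ at $w$ is at least $(|\Xi|Q)^{1-q}$, and all terms in the expansion of $\pi(w+w')$ are nonnegative. Hence

$$\pi(y^j)\ge\pi(w)+(|\Xi|Q)^{-q}\Lambda_j\eta_j=\pi(w)+\Gamma2^qQ^q\eta_j.$$

On the other hand, $0\le y^{j-1}-w\le Q\eta_j\mathbf 1$ and $y^{j-1}\le Q\mathbf 1$, so

$$\pi(y^{j-1})\le\pi(w)+qQ^q\eta_j.$$

As $2^q\ge q+1$, subtraction gives $\pi(y^j)\ge\pi(y^{j-1})+\Gamma\eta_j$. Summing over $j$ proves (ii). ■

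Circuits below consist of NAND gates with two inputs. Their size counts both gates and inputs.

**Proposition 6.** *Let $P$ be rational with $\nu\ge1$, and let $\delta\in(0,1]$ be rational. From a circuit of size $S$ with $N$ inputs and an integer $\omega\ge1$, one can construct a number $\tau>0$ and an instance of (P) satisfying (1), with $f_0=0$, such that*

(i) *$\mathrm{opt}\le\tau$ if the circuit is satisfiable, and $\mathrm{opt}>2^\omega\tau$ otherwise;*

(ii) *$n\le cS$ and $L\le cS^3\omega\,2^{(1+\delta)N/\nu}$, where $c=c(P,\delta)$ is computable.*

*The construction time is at most the bound on $L$ times a polylogarithmic factor.*

*Proof.* Choose the least $b$ with $2^{\delta b}\ge3q\gamma$, and let $\ell=\lceil N/(\nu b)\rceil$. Let $\Gamma$ be the least power of two exceeding $2^S(2^\omega P(\mathbf 1)/a)^{|H|}$.

An element of $\Xi$ has $\nu b$ binary digits. Assign each input of the circuit to its own pair consisting of a stage $j$ and a digit position. Represent the input by the sum of those $z_{j\xi}$ for which that digit of $\xi$ is 1. For a gate with inputs $v',v''$ introduce a variable $v\in[0,1]$ with the usual inequalities (cf. [18])

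$$v\ge1-v',\qquad v\ge1-v'',\qquad v\le2-v'-v''.$$

Together with (9), these define a nonempty polytope $D$.

Let $v_{\rm out}$ be the output variable. Obtain $y$ from $y^\ell$ by adding $\Gamma R_\ell^q(1-v_{\rm out})$ to the first coordinate. Then $y\in[W^{-1},W]^k$ with $W=2\Gamma R_\ell^q$. Since $\partial_1\pi(y^\ell)\ge R_\ell^{1-q}$, Proposition 5 gives

$$\pi(y)\ge\Gamma(\eta+1-v_{\rm out}),\qquad\eta=\max_j\eta_j.\tag{10}$$

Finally put $\chi=r\|t^*\|_\infty+1$ and

$$h=W^{rt^*+\chi\mathbf 1}y,\qquad Z=W^{r\chi},\qquad\tau=ZP(\mathbf 1).$$

The functions $h_i$ are affine with values in $[1,W^{2\chi}]$. For $\alpha\in H$ we have $h^\alpha=Zy^\alpha$. For $\alpha\in E\setminus H$ we have $h^\alpha\le ZW^{-r}y^\alpha\le Z$.

If the circuit is satisfiable, Proposition 5(i) provides a point with $v_{\rm out}=1$ and $P(h)\le\tau$.

Suppose it is unsatisfiable, and take any point of $D$. At each stage select a $\xi$ of largest weight. This defines a Boolean input from which every input variable differs by at most $\eta$. Each gate at most doubles the error, so $v_{\rm out}\le2^S\eta$. Hence

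$$\eta+1-v_{\rm out}\ge2^{-S}v_{\rm out}+(1-v_{\rm out})\ge2^{-S}.$$

By (10) and (4), $P(h)\ge aZ(\Gamma2^{-S})^{1/|H|}>2^\omega\tau$. This proves (i).

Clearly $n\le cS$. Every coefficient is zero or, up to sign, a power of two, and has length $O(\chi\log W)$. Since $b\ell\le N/\nu+b$, inequality (8) gives $\log W\le c(S+\omega)2^{(1+\delta)N/\nu}$. There are at most $cS^2$ coefficients. This proves (ii) and the claim on the time. ■

We recall two facts from [6]. First, W[P] consists of the problems with a parameter $\kappa$ that can be decided nondeterministically in time $c(\kappa)L^{O(1)}$ with at most $c(\kappa)\log L$ guessed bits, where $c$ is computable. FPT is its deterministic subclass. Second, $\mathrm{FPT}=\mathrm{W[P]}$ holds if the satisfiability of circuits of size $S$ with at most $\kappa\log S$ inputs can be decided in time $c(\kappa)S^{O(1)}$. Below, all functions $c$ are computable and the exponents $O(1)$ do not depend on $P$ or $\varepsilon$.

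**Theorem 4.** *Let $\mathcal P$ be a decidable family of forms with nonnegative rational coefficients, and consider (P) under (1) with $P\in\mathcal P$. If $\nu$ is bounded on $\mathcal P$, then (ii) below holds. If $\nu$ is unbounded, the following are equivalent:*

(i) $\mathrm{FPT}=\mathrm{W[P]}$;

(ii) *a $(1+\varepsilon)$-approximation can be computed in time $c(P,\varepsilon)L^{O(1)}$ for every rational $\varepsilon>0$;*

(iii) *for some $\delta\in(0,1)$, a $2^{L^{1-\delta}}$-approximation can be computed in time $c(P)L^{O(1)}$ on instances with $f_0=0$.*

*Proof.* The bounded case is Theorem 1, and (ii) clearly implies (iii).

Assume (i). Use the linear programs in the proof of Theorem 1, allowing all integer $u$ with $\|u\|_\infty\le r\log R+1$. A pair $(u,\sigma)$ is a string of $c(P,\varepsilon)\log L$ bits. Consider the question whether some string with a given prefix yields a value below a given threshold. With parameter $(P,\varepsilon)$ it belongs to W[P], hence to FPT. The least value lies in $[a,2^{c(P,\varepsilon)L}]$. Bisection on the threshold locates it within a factor $1+\varepsilon$, and a corresponding string is found bit by bit. This proves (ii).

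Assume (iii), where we may take $1/\delta$ to be an integer. Given a circuit of size $S$ with at most $\kappa\log S$ inputs, search $\mathcal P$ for a form with $\nu\ge\kappa$. Proposition 6, with its parameter $\delta$ equal to 1, gives an instance with $L\le cS^5\omega$, where $c$ depends only on $\kappa$. Choose $\omega=\lceil(cS^5)^{1/\delta}\rceil$. Then $L\le\omega^{1+\delta}$, so $L^{1-\delta}\le\omega$. The approximation is therefore at most $2^\omega\tau$ exactly when the circuit is satisfiable. The whole computation takes time $c(\kappa)S^{O(1)}$, and (i) follows. ■

The strong exponential time hypothesis (SETH) [7] states that for every $\eta>0$ there is $w$ such that the satisfiability of $w$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

**Theorem 5.** *Assume SETH. Fix a rational form $P$ with $\nu\ge2$ and constants $\rho>1$, $\delta>0$. No algorithm computes a $\rho$-approximation for (P) under (1) in time $n^{O(1)}L^{\nu-\delta}$, even when $f_0=0$.*

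*Proof.* We may assume that $\delta\le1/2$ is rational. A $w$-CNF formula is a circuit of size $N^{O(w)}$. Apply Proposition 6 with $\omega=\lceil\log\rho\rceil$ and with $\delta/\nu$ in place of $\delta$. Since $\nu-\delta>1$, building the instance and running the algorithm take time

$$N^{O(w)}\,2^{(1+\delta/\nu)(\nu-\delta)N/\nu}=N^{O(w)}\,2^{(1-\delta^2/\nu^2)N}.$$

This decides satisfiability with a saving in the exponent that does not depend on $w$, contrary to SETH. ■

**Corollary 2.** *Consider (MP) with $f_0=0$ and all factors at least 1 on $D$, and let $\delta\in(0,1)$. Unless $\mathrm{FPT}=\mathrm{W[P]}$, the ratio $2^{L^{1-\delta}}$ cannot be attained in time $c(m)L^{O(1)}$. Under SETH, for fixed $m\ge2$, no constant ratio can be attained in time $O(L^{m-\delta})$.*

*Remark 2.* The large range of the hard instances is essential. If $R\le L^{O(1)}$, then $(\log R)^\nu\le c(\nu)L$, and Algorithm 1 runs in time $c(P,\varepsilon)L^{O(1)}$ for all forms.

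## 7. Examples

*Example 1.* Let $P=\sum_{i,j=1}^mb_{ij}y_iy_{m+j}$ with $(b_{ij})$ nonnegative and nonsingular. Every such form has $m$ negative eigenvalues, so it cannot be written with fewer than $m$ products. If $(b_{ij})$ is triangular, Proposition 2 gives $\nu=m$. If all $b_{ij}$ are positive, every profile has the form $(x,\dots,x,-x,\dots,-x)$. Then $\mathcal H=\{E\}$, $\nu=1$, and $N_P(R,1+\varepsilon)$ is of order $\varepsilon^{-m/2}\log R$. Thus rank and inertia do not determine the exponent.

*Example 2.* Let $A\ge0$ have a positive diagonal, as the matrix in Example 7 of [16] does. The only profile is 0. Hence $\nu=0$ and the order is $\varepsilon^{-\iota(E)/2}$, whatever the range.

*Example 3.* Let $P=\sum_{i<j}y_iy_j$ with $k\ge3$. A nonzero profile has one coordinate $x>0$ and all others equal to $-x$. So $\mathcal H$ consists of the complete graph and the spanning stars, and

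$$G(R,\varepsilon)=\max\{\varepsilon^{-(k-1)/2},\ \varepsilon^{-1/2}\log R\}.$$

In contrast with (MP), the worst dependence on the range does not multiply the worst dependence on the accuracy.

*Example 4.* For $P=y_1\cdots y_k$ we have $\nu=k-1$. Here the exponent of $\log R$ given by the ordinary geometric grid is optimal, and Theorem 4 applies to the family of these products.

## 8. Conclusion

For a fixed form with nonnegative coefficients in positive affine functions, the dimension that must be searched to obtain a relative error guarantee is the range exponent $\nu$. For a general sum of $m$ products it equals $m$, so the reduction of Phuong and Tuy from $2m+1$ to $m$ dimensions is best possible in this sense. For particular forms it can be much smaller than the rank.

Three gaps remain. The exponent of the running time is determined only up to an additive constant, Theorem 3 leaves powers of $\log(1/\varepsilon)$ undetermined, and the optimal dependence on $\varepsilon$ has not been found for forms of degree three or more.
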